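# On the Numerical Hardness of the Robust Spanning Tree Problem with Interval Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Aron and Van Hentenryck proved that the robust spanning tree problem with interval data (RSTID) is NP-complete, and attributed its difficulty both to the topology of the graph and to the numerical structure of the intervals. This paper determines how little topology is needed. Every cost level defines a minor of the graph, called a level graph, and we require the nontrivial blocks of all level graphs to lie in a fixed minor-closed class. We prove that the problem is NP-complete if the class contains one of two explicit triples of five-edge graphs, and polynomially solvable otherwise. In particular, blocks of at most four edges give a polynomial problem, while blocks of at most five edges give a problem with no approximation scheme unless P = NP, even on complete graphs. We also restrict the graph itself. For treewidth $w$, the central tree problem is fixed-parameter tractable, whereas the RSTID problem is W[1]-hard. It can be solved in time $n^{O(w)}$, and the order of this exponent is optimal under the Exponential Time Hypothesis.

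**Keywords:** Robust spanning tree, interval data, central tree, graph minors, treewidth.

## 1 Introduction

A network must often be designed when only a range is known for the cost of each link. The *robust deviation* criterion [13] then asks for a design whose largest possible loss, compared with the best design in hindsight, is as small as possible. For spanning trees, this gives the robust spanning tree problem with interval data (RSTID).

The problem was proved NP-complete by Aron and Van Hentenryck [1] and by Averbakh and Lebedev [2]. Reference [1] shows that, when all intervals are $[0,1]$, robust trees are exactly Deo's central trees [9], which are hard to find [3]. The problem has a 2-approximation [11]. Inapproximability bounds of $1153/1152$ [14] and $1.00256$ [12] were obtained recently, again for zero-one intervals. Polynomial cases are known when few intervals are nondegenerate [2] or the instance is otherwise close to a trivial one [10].

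Aron and Van Hentenryck argue that the intervals are a second source of difficulty, distinct from the topology. Their evidence is that the RSTID problem is hard on complete graphs, where central trees are easy to find. That proof, however, pads a zero-one instance with edges too expensive to be used, so the hard central tree instance is still present. It does not tell us whether the intervals can create hardness when all the central tree problems involved are easy.

This paper answers that question. For a cost level $t$, contract the edges that are certainly cheaper than $t$ and delete those that are certainly more expensive. We call the result a *level graph*. The RSTID objective is an integral, over the level graphs, of a form of the central tree objective. We show that the problem remains NP-complete when every block of every level graph has at most five edges, and that it is polynomial when they have at most four. More generally, we classify the problem for every minor-closed restriction on these blocks (Theorem 6.3). With zero-one intervals, such a restriction gives a polynomial problem unless it allows *all planar graphs*. With general intervals, three graphs of five edges, together with their minors, suffice for hardness.

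The paper also separates the two problems when the whole graph is restricted. For treewidth $w$, the central tree problem is fixed-parameter tractable. The RSTID problem is W[1]-hard and, under the Exponential Time Hypothesis (ETH), the exponent of its best running time is linear in $w$.

Section 2 fixes the notation and Section 3 expresses the problem in terms of level graphs. Section 4 proves hardness for blocks of five edges. Section 5 treats bounded treewidth. Section 6 completes the classification and Section 7 concludes.

## 2 The RSTID problem

Graphs may have loops and parallel edges. An instance is a connected graph $G=(V,E)$, with $n$ vertices and $m$ edges, and a rational interval $[a_e,b_e]$ for every edge $e$. A **scenario** $s$ selects a cost $s_e$ from each interval. The **robust deviation** of a spanning tree $T$ is

$$\Delta^*_T=\max_s\,\big(cost(T,s)-cost(MST_s,s)\big),$$

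where $MST_s$ is a minimum spanning tree under $s$. A **robust tree** minimizes $\Delta^*_T$. The decision problem asks whether this minimum is at most a given number. Shifting all intervals by the same constant changes no deviation.

**Lemma 2.1 ([17]).** *The maximum defining $\Delta^*_T$ is attained by setting $s_e=b_e$ for $e\in T$ and $s_e=a_e$ for $e\notin T$.*

In particular, the decision problem is in NP.

We write $\rho$ for the rank function of a graph or matroid. A set $X$ **spans** an element $e$ if $\rho(X+e)=\rho(X)$. We use basic facts on matroid duality [15] and tree decompositions [8]. We also use a standard consequence of Kruskal's algorithm (see, e.g., [5]). If all costs lie in $[\alpha,\omega]$, a minimum spanning forest of an edge set $F$ has cost

$$\omega\,\rho(F)-\int_\alpha^\omega \rho(\{e\in F: s_e\le t\})\,dt. \tag{1}$$

Two edges are in the same **block** if they are equal or lie on a common cycle. A block is **trivial** if it is a single edge, that is, a bridge or a loop. A **bond** consists of two or more parallel edges on two vertices, and a **digon** is a bond with two edges. A **thick cycle** is obtained from a cycle of length at least three by replacing each edge with a nonempty set of parallel edges, called a **side**.

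Let $C_{ijk}$ be the thick triangle with sides of sizes $i,j,k$. Its planar dual $\Theta_{ijk}$ consists of two vertices joined by three internally disjoint paths of lengths $i,j,k$. The classification depends on the four five-edge graphs

$$\Theta_{122},\qquad C_{122},\qquad \Theta_{113},\qquad C_{113}.$$

## 3 Level Graphs

The **level graph** $G_t$ is obtained from $G$ by deleting the edges with $a_e>t$ and contracting those with $b_e<t$. Its edges are those whose intervals contain $t$. For a minor-closed class $\mathcal C$, let **RSTID($\mathcal C$)** be the restriction of the problem to instances in which every nontrivial block of every level graph belongs to $\mathcal C$. In both hardness proofs of [1], the level graph at any $t\in[0,1]$ is the entire central tree instance.

It is convenient to regard $t$ as time. An edge $e$ is **born** at $a_e$ and **dies** at $b_e$. Sort these $2m$ events by their times $t_1\le\dots\le t_{2m}$, putting births before deaths in case of a tie. After $i$ events, let $A_i$ be the set of dead edges and $U_i$ the set of living edges. Let $H_i=(V,A_i\cup U_i)/A_i$, and let $M_i$ be its cycle matroid. For $i\ge1$, the graph $H_i$ is a minor of $G_{t_i}$. Moreover,

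- $M_{i-1}=M_i\setminus e$ if event $i$ is the birth of $e$;
- $M_i=M_{i-1}/e$ if event $i$ is the death of $e$.

Any sequence of matroids $M_i$ on the sets $U_i$ with these two properties is called a **history**. A set $T\subseteq E$ is **legal** for a history if it obeys two rules.

- **(B)** If event $i$ is the birth of $e\in T$, then $T\cap U_{i-1}$ does not span $e$ in $M_i$.
- **(D)** If event $i$ is the death of $e\notin T$, then $T\cap U_i$ spans $e$ in $M_{i-1}$.

For a matroid $M$ on a set $U$, and for $X\subseteq U$, put

$$\varphi_M(X)=|X|-\rho(X)+\rho(U\setminus X).$$

This quantity is nonnegative and additive over blocks. If $X$ is a spanning tree, it is the rank of the complement of $X$, which a **central tree** minimizes by definition [9]. The **value** of a set $T$ is

$$\Phi(T)=\sum_{i=1}^{2m-1}(t_{i+1}-t_i)\,\varphi_{M_i}(T\cap U_i).$$

The following lemma extends the correspondence of [1] between robust trees and central trees to arbitrary intervals.

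**Lemma 3.1.** *For the history of an instance, every legal set $T$ is a spanning tree with $\Delta^*_T=\Phi(T)$, and every robust tree is legal.*

*Proof.* Let $T_i=T\cap(A_i\cup U_i)$. Suppose that $T_{i-1}$ is a forest spanning all edges of $A_{i-1}$. Then an edge outside $A_{i-1}$ is spanned by $T_{i-1}$ in $G$ iff it is spanned by $T\cap U_{i-1}$ in $G/A_{i-1}$. So the rule for event $i$ holds iff $T_i$ is a forest spanning $A_i$. By induction, $T$ is legal iff $T_i$ is a forest spanning $A_i$ for every $i$. Taking $i=2m$ shows that legal sets are spanning trees.

Let $T$ be legal and let $s$ be the scenario of Lemma 2.1. Applying (1) to $T$ and to $E$ gives

$$\Delta^*_T=\int \big(\rho(\{e: s_e\le t\})-|\{e\in T: s_e\le t\}|\big)\,dt.$$

Fix $t$ with $t_i<t<t_{i+1}$. Let $X=T\cap U_i$ and let $\rho_i$ be the rank function of $M_i$. The first term of the integrand is $\rho(A_i)+\rho_i(U_i\setminus X)$. The second is $|T_i|-|X|=\rho(A_i)+\rho_i(X)-|X|$. Their difference is $\varphi_{M_i}(X)$, so $\Delta^*_T=\Phi(T)$.

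The last assertion is a form of the weak tree property of [17]. Let $T$ be robust, let $e\notin T$, and let $f$ lie on the path of $T$ between the ends of $e$. If $a_f>b_e$, then $T-f+e$ is cheaper than $T$ by at least $a_f-b_e$ in every scenario, which is impossible. Hence every such $f$ is born before $e$ dies, and $T_i$ spans $A_i$ for all $i$. □

The **dual** of a history is the history $M_{2m}^*,\dots,M_0^*$, with intervals $[-b_e,-a_e]$ and the events in reverse order.

**Lemma 3.2.** *A set $T$ is legal for a history iff $E\setminus T$ is legal for the dual history. The two sets have the same value.*

*Proof.* If $X,\{e\},Y$ partition the ground set of a matroid $M$, then $X$ spans $e$ in $M$ iff $Y$ does not span $e$ in $M^*$. Duality therefore exchanges (B) and (D). The formula $\rho^*(Y)=|Y|-\rho(U)+\rho(U\setminus Y)$ gives $\varphi_{M^*}(U\setminus X)=\varphi_M(X)$. □

## 4 RSTID with Blocks of Five Edges

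Our reduction starts from three-dimensional matching with two occurrences. An instance consists of three disjoint sets of $q$ elements each, and $2q$ triples that take one element from each set. Every element lies in exactly two triples. Let $\nu$ be the largest number of pairwise disjoint triples.

**Theorem 4.1 ([7]; see [12, Theorem 7] for this form).** *It is NP-hard to distinguish instances with $\nu>0.9793q$ from instances with $\nu<0.9691q$.*

The same source problem is used in [12], with a different construction.

We build a simple connected graph $G$. It has a root $r$, a vertex $y$ for every element, and vertices $x_1,x_2,x_3,u_1,\dots,u_4$ for every triple. Its edges come in groups, each of which is a path of one or two edges. Every element has a group $D$, and every triple has the nine other groups of Table 1. There, $y_1,y_2,y_3$ are the vertices of the three elements of the triple. The group $P_i$ is called the **port** of the triple at its $i$th element. The last column of the table is used later.

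| Group | Interval of each edge in $G$ | Path in $G$ | Path in $G'$ |
|---|---|---|---|
| $D$ | $[0,0]$ | $r\,y$ | see Theorem 4.4 |
| $P_1$ | $[-84,9]$ | $r\,x_1\,y_1$ | $r\,x_1\,v_1$ |
| $P_2$ | $[-84,2]$ | $r\,x_2\,y_2$ | $r\,x_2\,u_1$ |
| $P_3$ | $[-84,2]$ | $r\,x_3\,y_3$ | $r\,x_3\,u_4$ |
| $F_1$ | $[1,7]$ | $r\,u_1\,x_2$ | $r\,u_1\,u_2$ |
| $F_2$ | $[3,11]$ | $r\,u_2\,u_1$ | $v_1\,u_2\,u_3$ |
| $F_3$ | $[10,13]$ | $r\,u_3\,u_2$ | $r\,u_3\,v_2$ |
| $F_4$ | $[1,13]$ | $r\,u_4\,x_3$ | $r\,u_4\,v_2$ |
| $J_1$ | $[8,11]$ | $x_1\,u_2$ | $r\,v_1$ |
| $J_2$ | $[12,13]$ | $u_3\,u_4$ | $r\,v_2$ |

*Table 1: The two constructions.*

For $-84\le t<0$, the blocks of $G_t$ are four-cycles, each formed by the two ports at an element. At $t=0$, the edge $D$ turns this cycle into $\Theta_{122}$. For $t>0$, all vertices $y$ are contracted into $r$, and different triples share only the root. Table 2 lists the blocks of one triple. Its last column is derived in Lemma 4.2.

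| Times | Digons | Other blocks | Sum of $\varphi$ over the blocks |
|---|---|---|---|
| $(0,1)$ | $P_1,P_2,P_3$ | | $3$ |
| $[1,2]$ | $P_1$ | $P_2\cup F_1$, $P_3\cup F_4$ (both $C_{112}$) | $5+\pi_2[f_1=0]+\pi_3[f_4=0]$ |
| $(2,3)$ | $P_1,F_1,F_4$ | | $3$ |
| $[3,7]$ | $P_1,F_4$ | $F_1\cup F_2$ ($C_{112}$) | $4-[f_2=2]$ |
| $(7,8)$ | $P_1,F_2,F_4$ | | $3$ |
| $[8,9]$ | $F_4$ | $P_1\cup F_2\cup J_1$ ($C_{122}$) | $3+[f_2=2]+\pi_1[f_2\le1,\,j_1=0]$ |
| $(9,10)$ | $F_4$ | $F_2\cup J_1$ (bond) | $2+[f_2=2]$ |
| $[10,11]$ | $F_4$ | $F_2\cup J_1\cup F_3$ ($C_{113}$) | $3+[f_2=2]-[f_3=2]$ |
| $(11,12)$ | $F_3,F_4$ | | $2$ |
| $[12,13]$ | | $F_3\cup F_4\cup J_2$ ($C_{122}$) | $2+[f_3=2,\,f_4=1]$ |

*Table 2: The blocks of a triple. A bracketed condition is 1 if it holds and 0 otherwise.*

Given a set $T$, let $p_i,f_i,j_i$ be the numbers of its edges in $P_i,F_i,J_i$, and put $\pi_i=p_i-1$. Once the port edges of $T$ are fixed, both the rules and the value at positive times separate over the triples.

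**Lemma 4.2.** *Fix the port edges of a triple, with $p_1,p_2,p_3\in\{1,2\}$. Over all choices of its other edges that obey the rules at positive times, its least contribution to $\Phi$ at positive times is $41$ if $p_2=1$ or $p_1=p_3=1$. Otherwise it is $42$.*

*Proof.* At each positive time, the events are all births or all deaths. Rule (B) says that every new edge of $T$ increases the rank of the living part of $T$. Rule (D) says that this part spans all the dying edges. Every port contains an edge of $T$, so the deaths of the ports impose no condition. Reading Table 2 from the top, the remaining rules are equivalent to the following conditions.

1. $f_1\le1$ and $f_4\le1$ (time 1).
2. $f_2=2$ iff $f_1=0$ (times 3 and 7).
3. $j_1=0$ if $f_2>0$ (time 8).
4. $f_3=2$ iff $f_2=j_1=0$ (times 10 and 11).
5. Exactly two of $f_3,f_4,j_2$ are nonzero (times 12 and 13).

On a digon, $\varphi$ is always 1. On a bond with three edges, it is 1 if $|X|\le1$ and 2 otherwise. On a thick triangle,

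$$\varphi(X)=|X|-\min(2,\sigma)+\min(2,\sigma'),$$

where $\sigma$ counts the sides that meet $X$ and $\sigma'$ counts the sides not contained in $X$. Under conditions 1–5, these formulas give the last column of Table 2. We multiply by the lengths of the periods and use condition 2. The contribution of the triple is

$$42+(\pi_2-1)[f_2=2]+\pi_1[f_2\le1,\,j_1=0]-[f_3=2]+\pi_3[f_4=0]+[f_3=2,\,f_4=1].$$

By condition 4, $f_2$ and $f_3$ are not both 2. There are thus three cases.

- If $f_2=2$, the contribution is at least $41+\pi_2$. Equality holds for $(f_1,f_2,f_3,f_4,j_1,j_2)=(0,2,1,1,0,0)$.
- If $f_3=2$, then $f_2=j_1=0$ and the contribution is at least $41+\pi_1+\pi_3$. Equality holds for $(1,0,2,0,0,1)$.
- Otherwise it is at least $42$. Equality holds for $(1,0,1,1,1,0)$.

All three vectors satisfy conditions 1–5, which proves the lemma. □

**Lemma 4.3.** *The minimum robust deviation in $G$ is $335q-\nu$.*

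*Proof.* By Lemma 3.1, we may minimize $\Phi$ over legal sets. Consider an element whose ports contain $p$ and $p'$ edges of $T$. The rules up to time 0 require $p+p'\le3$, and then leave exactly one choice for $D$. The four-cycle contributes $84$ if $p+p'=3$, and at least $168$ otherwise. In the latter case we call the element *bad*.

An *allocation* gives every element to one of its two triples. We encode it by taking one edge in the port of the receiving triple and two edges in the other port. These are exactly the port counts with no bad element. A triple is *satisfied* if it receives its second element, or both its first and its third. By Lemma 4.2, the best legal set encoding an allocation with $z$ satisfied triples has value

$$84\cdot3q+42\cdot2q-z=336q-z.$$

We claim that the largest possible $z$ is $q+\nu$. Exactly $q$ triples receive their second element. Consider two of the other satisfied triples. They cannot share a first or third element, since both would receive it. They cannot share a second element, since neither would receive it. Thus $z\le q+\nu$. Conversely, take $\nu$ disjoint triples. Give each of them its first and third elements, and give its second element to the other triple containing it. Any completion of this allocation has $z\ge q+\nu$.

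Finally, let $T$ be legal with $k$ bad elements. Allocate those elements arbitrarily, and the others as $T$ prescribes. Compare $T$ with the best legal set encoding this allocation. At negative times, $T$ pays at least $84k$ more. At positive times, it can pay less only on the at most $2k$ triples that contain a bad element, and it saves at most $42$ on each. Hence $\Phi(T)\ge335q-\nu$. □

The next theorem is the main lower bound of the paper.

**Theorem 4.4.** *Let $\mathcal C$ be a minor-closed class containing $\Theta_{122}$, $C_{122}$, and at least one of $C_{113}$ and $\Theta_{113}$. Then RSTID($\mathcal C$) is NP-complete, and its optimum is NP-hard to approximate within $1.00003$. This holds even for complete graphs with integer interval endpoints between $0$ and $98$.*

*Proof.* Suppose that $C_{113}\in\mathcal C$. Every block of every level graph of $G$ is a minor of $\Theta_{122}$, $C_{122}$ or $C_{113}$. Hardness follows from Theorem 4.1 and Lemma 4.3, since $334.0309/334.0207>1.00003$.

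Suppose instead that $\Theta_{113}\in\mathcal C$. We construct a simple connected graph $G'$ on the same edge set. It has a root $r$ and vertices $x_1,x_2,x_3,u_1,\dots,u_4,v_1,v_2$ for each triple. Its groups are the paths in the last column of Table 1. The edge $D$ of an element joins the middle vertices of the two ports at that element. Each interval $[a,b]$ is replaced by $[-b,-a]$.

In order of increasing time, the blocks of $G'$ evolve as follows. The groups $J_2,F_3,F_4$ form $\Theta_{122}$, which splits into two digons when $J_2$ dies. The path $J_1\cup F_2$ and the digon $F_3$ form $\Theta_{113}$, which becomes a triangle when $F_3$ dies. The path $P_1$ turns this triangle into $\Theta_{122}$, which splits into the digons $P_1,F_2$ when $J_1$ dies. The path $F_1$ is attached across the digon $F_2$, which then dies. The paths $P_2,P_3$ are attached across the digons $F_1,F_4$, which then die. At time 0, each edge $D$ forms $C_{122}$ with two ports, and its death leaves a bond with four edges.

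Comparing this with the blocks of $G$ shows that $G'_{-t}$ and $G_t$ have dual matroids for every $t$. Duality exchanges deletion and contraction, so, with the events in reverse order, the history of $G'$ is the dual of that of $G$. By Lemmas 3.1 and 3.2, the optimum of $G'$ is also $335q-\nu$. All blocks of its level graphs are minors of $\Theta_{122}$, $C_{122}$ or $\Theta_{113}$.

In either construction, shift the intervals into $[0,97]$. Following the padding idea of [1], add all missing edges with interval $[98,98]$. These edges occur in level graphs only as loops. They belong to no legal set and contribute nothing to its value. □

The constant $1.00003$ is smaller than the one known for unrestricted instances [12]. It serves here to exclude an approximation scheme when the blocks have at most five edges.

## 5 RSTID on Graphs of Bounded Treewidth

We now restrict the graph $G$ itself. We first give an algorithm, which is needed again in Section 6. It is a standard dynamic program, similar in spirit to the one in [4] for the Stackelberg spanning tree game.

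**Lemma 5.1.** *If $G$ has treewidth at most $w\ge1$ and the intervals have $\kappa$ distinct endpoints, a robust tree can be found in time $(2w\kappa)^{O(w)}$ times a polynomial in the input size.*

*Proof.* Compute a rooted binary tree decomposition of width $O(w)$ [8]. Assign every edge to its own leaf, whose bag contains the ends of the edge. Let $B_x$ be the bag of a node $x$, and let $E_x$ be the set of edges assigned in its subtree.

For a forest $X\subseteq E_x$, give the edges of $X$ their upper costs and the other edges of $E_x$ their lower costs. The *score* of $X$ is its cost minus that of a minimum spanning forest of $E_x$. Its *signature* consists of

- the number $|X|$ and the partition of $B_x$ into components of $X$;
- for every $t$, the partition of $B_x$ into components of the edges of $E_x$ of cost at most $t$.

The partitions in the second item are nested, so they can be encoded by one forest on $B_x$ with weights among the $\kappa$ endpoints. There are therefore at most $n(2w\kappa)^{O(w)}$ signatures.

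Let $x'$ be an ancestor of $x$ and let $Y\subseteq E_{x'}\setminus E_x$. The edges of $E_x$ meet the other edges, and the bag $B_{x'}$, only in $B_x$. Hence $Y$ and the signature of $X$ determine whether $X\cup Y$ is a forest, and they determine its signature at $x'$. For each $t$, they also determine the rank that the edges of $E_{x'}\setminus E_x$ of cost at most $t$ add to those of $E_x$. By (1), they determine the score of $X\cup Y$ minus the score of $X$.

It thus suffices to keep one forest of least score for each signature, and to combine the retained forests of two children in all possible ways. At the root, the score of a forest with $n-1$ edges is its robust deviation. □

The zero-one case has $\kappa=2$. A minor-closed class that omits a planar graph has bounded treewidth [16]. This gives the following consequence.

**Corollary 5.2.** *The central tree problem is fixed-parameter tractable in the treewidth. If a minor-closed class $\mathcal C$ omits some planar graph, the zero-one instances of RSTID($\mathcal C$) are solvable in polynomial time.*

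For general intervals on a simple graph, Lemma 5.1 uses $n^{O(w)}$ operations. To show that this cannot be substantially improved, we encode systems of inequalities. A **clause system** has integer variables $g$ with ranges $0\le g\le R_g$, where $1\le R_g\le R$. Its clauses have the form

$$g\le p\ \ \text{or}\ \ g'\le p',$$

where $g,g'$ are distinct variables and $p,p'\in\{0,\dots,R\}$. Let $W$ be the largest sum of the variables in a solution.

The graph of the system has a root $r$ and a vertex for each variable $g$, joined to $r$ by an edge with interval $[R_g,R_g]$. Each clause has two vertices. Each such vertex $z$ has edges $zg$, $zg'$ and $zr$, with intervals $[p,R]$, $[p',R]$ and $[0,2Rn]$ respectively. Here $n$ is the total number of vertices. Let $Z$ be the number of clause vertices.

**Lemma 5.3.** *The minimum robust deviation in this graph is $ZR+\sum_gR_g-W$.*

*Proof.* Some spanning tree has all its upper costs at most $R$. Its robust deviation is less than $Rn$, and so is the cost of a minimum spanning tree in every scenario. A tree containing an edge $zr$ therefore has deviation more than $Rn$ and is not robust.

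Let $T$ contain no edge $zr$, and consider the scenario of Lemma 2.1. All edges $zr$ cost 0. A minimum spanning tree consists of these edges and a cheapest edge at each variable vertex $g$. Denote the cost of that edge by $\tau_g$, so that $0\le\tau_g\le R_g$.

The two vertices of a clause form a four-cycle with its two variables, and $T$ omits an edge of this cycle. Hence $\tau$ satisfies the clause, and $\sum_g\tau_g\le W$. Rooting $T$ at $r$ and charging each vertex with the edge to its parent shows that $T$ costs at least $ZR+\sum_gR_g$. This proves the lower bound.

Conversely, take a solution of sum $W$. Put all edges $rg$ in $T$. For each clause, choose an inequality that the solution satisfies, and join both clause vertices to the variable of the other inequality. The resulting tree has upper cost $ZR+\sum_gR_g$. In the scenario of Lemma 2.1, every edge at a variable costs at least the value of that variable. A minimum spanning tree therefore costs at least $W$. □

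**Theorem 5.4.** *The RSTID problem is W[1]-hard parameterized by the treewidth $w$. Unless ETH fails, it has no algorithm with running time $f(w)\,n^{o(w)}$ for any computable $f$. This holds even when the endpoints are polynomially bounded integers and the deletion of $O(w)$ vertices leaves only stars with at most nine vertices.*

*Proof.* Deciding whether a graph on vertices $1,\dots,N$ has a $k$-clique is W[1]-hard [8], and under ETH it cannot be done in time $f(k)N^{o(k)}$ [6]. We express this problem by a clause system.

For all $1\le i<j\le k$ and every ordered pair $(u,v)$ of adjacent vertices, introduce a variable $y_{ijuv}$ with range $\{0,1\}$. Let $S$ be one more than the number of these variables, and let $R=SN$. For each $i$, introduce variables $g_i,g_i'$ with range $\{0,\dots,R\}$ and the clauses

$$g_i\le Sp\ \ \text{or}\ \ g_i'\le S(N-p-1)\qquad(0\le p<N). \tag{2}$$

For each $y=y_{ijuv}$, add four clauses. Their first alternative is $y\le0$, and their second alternatives are

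$$g_i\le Su,\qquad g_i'\le S(N-u),\qquad g_j\le Sv,\qquad g_j'\le S(N-v).$$

In an optimal solution, every $g_i$ and $g_i'$ is a multiple of $S$, since rounding up preserves all constraints. For such values, (2) is equivalent to $g_i+g_i'\le R$. The sum $kR$ is attainable and the variables $y$ contribute less than $S$. Hence an optimal solution has $g_i+g_i'=R$ for every $i$.

Subject to these equations, $y_{ijuv}$ may equal 1 exactly when $g_i=Su$ and $g_j=Sv$. Thus $W=kR+\binom k2$ iff there is a $k$-clique.

Now apply Lemma 5.3. The graph has polynomial size. Deleting $r$ and the $2k$ vertices $g_i,g_i'$ leaves isolated vertices and stars with eight leaves. Its treewidth is therefore at most $2k+2$. □

## 6 RSTID with Excluded Minors

This section shows that Theorem 4.4 covers all the hard minor-closed classes. The first lemma replaces the instance by another one with the same history and a much simpler graph.

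**Lemma 6.1.** *If a minor-closed class $\mathcal C$ omits $\Theta_{122}$ or $C_{122}$, then RSTID($\mathcal C$) is solvable in polynomial time.*

*Proof.* Consider any history of graphic matroids with no $\Theta_{122}$ minor. A simple 2-connected graph other than a cycle has such a minor. Every nontrivial block is therefore a bond or a thick cycle.

We construct graphs $G^i$ on the edge sets $A_i\cup U_i$, of treewidth at most two, with three properties.

1. The matroid of $G^i/A_i$ is $M_i$.
2. Each connected component of $G^i$ contains at most one block of $M_i$ other than loops.
3. The graphs $G^i$ and $G^{i-1}$ induce the same matroid on the edges of $G^{i-1}$.

Start with the empty graph. At a death, leave the graph unchanged. Property 2 is preserved, because contracting an edge of a bond or thick cycle leaves at most one block other than loops.

Consider the birth of $e$. If $e$ is a loop or a bridge of $M_i$, add it as a new component of the same kind. If it is parallel in $M_i$ to an earlier edge, add it parallel to that edge.

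In the remaining case, $e$ is an entire side of a thick cycle. The other sides $S_1,\dots,S_k$ are distinct blocks of $M_{i-1}$, so they lie in distinct components of $G^{i-1}$. Choose $e_j\in S_j$ for each $j$. Identify ends of these edges so that $e_1,\dots,e_k$ form a path, and close the path with $e$. The identifications create no cycle among the old edges, which gives property 3. The new component is obtained by gluing graphs of treewidth at most two along the edges of a cycle, so it has treewidth at most two. Contracting $A_i$ reduces the $j$th old component to $S_j$ and loops. This gives properties 1 and 2.

Finally, identify one vertex from each component of $G^{2m}$. By properties 1 and 3, the resulting connected graph has the given history. Lemmas 5.1 and 3.1 then yield a legal set of minimum value in polynomial time.

If $\Theta_{122}\notin\mathcal C$, apply this procedure to the history of the instance. If $C_{122}\notin\mathcal C$, the graphs $H_i$ have no $K_4$ minor and hence are planar. Their duals have no $\Theta_{122}$ minor. Apply the procedure to the dual history and take the complement, using Lemma 3.2. In both cases, the result is a robust tree by Lemma 3.1. □

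In the remaining case, blocks can both merge and split, but they cannot do so repeatedly.

**Lemma 6.2.** *If a minor-closed class $\mathcal C$ omits both $\Theta_{113}$ and $C_{113}$, then RSTID($\mathcal C$) is solvable in polynomial time.*

*Proof.* No graph $H_i$ has either of these minors. Since $K_5$ and $K_{3,3}$ have a $\Theta_{113}$ minor, every $H_i$ is planar. The two excluded graphs are dual to each other, so all structural statements below also apply to the dual history.

*Step 1: a block with more than 34 edges is a cycle or a bond.* Let $K$ be a nontrivial block that is neither. Every cycle of $K$ has an ear, that is, a path outside the cycle joining two of its vertices. A cycle of length at least five would therefore give a $\Theta_{113}$ minor. Any two vertices lie on a common cycle, so $K$ has diameter at most two.

Suppose that a vertex $v$ has degree at least five. Split the connected graph $K-v$ into two connected parts, each containing a neighbor of $v$, and contract both. This gives a thick triangle with a side of size at least three, and hence a $C_{113}$ minor. So all degrees are at most four, and $K$ has at most 17 vertices and 34 edges.

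*Step 2: merges.* Define a directed graph $\Gamma$ whose nodes are the pairs $(i,K)$, where $K$ is a nontrivial block of $H_i$. There is an arc from $(i-1,K)$ to $(i,K')$ if $K$ and $K'$ share an edge. A *merge* is a node with at least two predecessors, and a *split* is a node with at least two successors.

A merge $(i,K)$ can only result from the birth of an edge $e\in K$. The graph $K-e$ is a chain of blocks between the ends of $e$, at least two of which are nontrivial. Each nontrivial block contains two internally disjoint paths between its attachment vertices. If the rest of the chain, together with $e$, contained a path of length at least three between those vertices, we would obtain a $\Theta_{113}$ minor. The chain therefore has exactly two blocks, each with two vertices. Both are digons, since $C_{113}$ is excluded. Thus every merge is a copy of $C_{122}$ whose predecessors are two digons.

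*Step 3: every component of $\Gamma$ has at most one undirected cycle.* Call a node *terminal* if its block $K$ is a bond with at least three edges or a thick triangle containing $C_{122}$. A death in $K$ leaves loops and at most one other block, which is a bond with at least three edges.

Suppose that a birth enlarges the vertex set of $K$. The new block contains an ear of length at least two attached to $K$. We can contract $K$ to a bond with at least three edges between the ends of that ear. This gives a $C_{113}$ minor, which is impossible.

It follows that a terminal node has at most one successor, which is again terminal. By Step 2, this successor is not a merge. Since merges are terminal, the proper descendants of a merge form a pendant path of $\Gamma$. Dually, a split has exactly two successors, and its proper ancestors form a pendant path. After these paths are removed, all degrees are at most two. This proves the claim.

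*Step 4: large blocks.* Call a block *large* if it has more than 34 edges. By Step 1, a large bond cannot result from contracting an edge of a block. By Step 3, a successor of a large bond is a bond. The large bonds therefore form pendant paths of $\Gamma$, each attached to a bond with 34 edges. Along such a path, the bond changes only by the birth of parallel edges. By (B), at most one of these new edges belongs to a legal set.

Absorb each such path into the node to which it is attached. A legal set has only $O(m)$ possible intersections with the edges of the enlarged node. Treat the large cycles dually. Every remaining node now has an explicit list of $O(m)$ *labels*, which includes its intersection with every legal set.

*Step 5: optimization.* A living edge that is not a bridge never becomes one, and a loop remains a loop until it dies. The nodes containing a given edge therefore form a path. Consequently, a choice of labels describes a single edge set iff adjacent labels agree on their common edges.

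Each instance of (B) or (D) involves a single block, and $\Phi$ is a sum of terms that each involve a single block. Assign the rules and terms of a nontrivial block to the node representing it. Assign those of a trivial block to any one node containing its edge. An edge that lies in no node can be decided on its own.

We must now minimize a sum of node costs, subject to constraints on single nodes and on adjacent pairs. In each component, enumerate the label of one node on the cycle, if there is one, and solve the remaining forest by dynamic programming. This finds a legal set of minimum value in polynomial time, and Lemma 3.1 completes the proof. □

Theorem 4.4 and Lemmas 6.1 and 6.2 give the classification.

**Theorem 6.3.** *Let $\mathcal C$ be a minor-closed class of graphs. If $\mathcal C$ contains all graphs of one of the triples*

$$\{\Theta_{122},\,C_{122},\,C_{113}\},\qquad\{\Theta_{122},\,C_{122},\,\Theta_{113}\},$$

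*then RSTID($\mathcal C$) is NP-complete and has no polynomial time approximation scheme unless P = NP, even on complete graphs. Otherwise, RSTID($\mathcal C$) is solvable in polynomial time.*

**Corollary 6.4.** *The RSTID problem restricted to instances whose level graphs have blocks of at most $k$ edges is polynomially solvable for $k\le4$ and NP-complete for $k\ge5$.*

## 6 Conclusion

This paper examined the suggestion of Aron and Van Hentenryck that the cost intervals are an independent source of difficulty in the RSTID problem. It confirmed the suggestion in a strong form: the problem is NP-complete even when the central tree problem at every cost level falls apart into pieces of at most five edges. Unless P = NP, five cannot be replaced by four, and the two triples of Theorem 6.3 account for all hard minor-closed restrictions on the blocks of the level graphs. Treewidth gives a second separation, since the central tree problem is fixed-parameter tractable while the RSTID problem is W[1]-hard. The instances of Sections 4 and 5 isolate the interaction between cost levels, and may be useful for evaluating search algorithms alongside zero-one instances.
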